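# A Convex Maximization Problem: Spurious Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finch asked for the maximum of $\sum 1/x_i$ over a polyhedron in $\mathbb R^n$ that comes from the theory of sum-free sequences. He gave a conditional proof that the Levine–O'Sullivan vertex $\alpha$ is a local maximum. We show that local maximality is far from characterizing $\alpha$. For some $c>0$ and all large $n$, there are at least $c\,n\log n\log\log n$ strict local maxima of smaller value. At least $n/20$ of them agree with $\alpha$ in the first $\lfloor c\sqrt{\log n}\rfloor$ components and come within $o(1)$ of its value. They arise from the splitting of two invariant curves of a planar map, which we bound from below.

## 1. Problem

Let $P_n$ be the set of points $\xi=(x_1,\dots,x_n)$ with $x_1\ge1$ and
$$(j+1)x_j+x_i\ge (j+1)i\qquad\text{for } 1\le j\le i\le n,$$
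and let $f(\xi)=\sum_{i=1}^n 1/x_i$. Finch [2] conjectured that $f$ is maximized on $P_n$ only at $\alpha=(a_1,\dots,a_n)$, where
$$a_1=1,\qquad a_i=\max_{j<i}\,(j+1)(i-a_j)$$
is the sequence $1,2,4,6,9,12,\dots$ of Levine and O'Sullivan [5]. He proved that $\alpha$ is a vertex and, subject to certain inequalities, a local maximum.

How far can a local analysis go? One might hope that, in high dimension, $\alpha$ is the only local maximum, or at least the only one with a long correct initial segment or a value close to $f(\alpha)$. All three hopes fail.

Call a local maximum $\xi$ *spurious* if $f(\xi)<f(\alpha)$, and let $L(n)$ be the number of spurious local maxima. Because $f$ is strictly convex, every local maximum is a vertex and is strict. We write $\log_r$ for the $r$-fold iterated logarithm.

**Theorem.** *There are positive absolute constants $k_0,C_0,C$ such that:*

**(i)** *if $k\ge k_0$ and $n\ge \exp(C_0k^2)$, then $f$ has at least $n/20$ local maxima $\xi$ on $P_n$ with*
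$$x_1=a_1,\ \dots,\ x_k=a_k,\qquad x_{k+1}\ge \frac n{4k},\qquad 0<f(\alpha)-f(\xi)\le \frac C{\sqrt k};$$

**(ii)** *for each fixed $r\ge1$ there is $\gamma_r>0$ such that, for all sufficiently large $n$,*
$$L(n)\ge \gamma_r\, n\,\log n\,\log_2 n\cdots\log_r n .$$

**Remark.** The Theorem does not contradict Finch's conjecture. It limits the ways of proving it. For no $k\ge k_0$ can small perturbations alone show, in all dimensions, that a maximizer beginning with $a_1,\dots,a_k$ continues with $a_{k+1}$.

## 2. Solution

Call a local maximum in dimension $n$ *tame* if $x_n$ is an integer and, for all $j$, $(j+1)x_j$ is an integer and $x_j\le n^2$. We show that:

**(a)** $\alpha$ is a tame local maximum in every dimension.

Now let $k\ge k_0$ and $n\ge\exp(C_0k^2)$, and let $\beta$ be any tame local maximum in dimension $k$. An *extension* of $\beta$ is a tame local maximum in dimension $n$ that begins with $\beta$ and satisfies
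$$x_i\ge\max\{ki,\ n/(4k)\}\qquad\text{for } k<i\le n. \tag{1}$$
We show further that:

**(b)** an extension of $\beta$ lies between any ordered pair of barriers (defined in 2.2);

**(c)** $\beta$ has at least $n/20$ extensions.

Part (c) rests on two key inequalities, stated in 2.3 and proved in 2.6. The Theorem is deduced in 2.5.

Throughout, $k_0$ is large and $C_0\ge1$. The constants $c,C>0$, and those implied by $O$, $\ll$ and $\asymp$, are absolute, except in Taylor remainders at a fixed point of $\mathbb R^n$.

### 2.1. Proof of (a)

Put $c_0=2$ and $c_j=(j+2)a_{j+1}-(j+1)a_j$ for $j\ge 1$. We quote the following from [2, §§2.1, 2.2, 2.6]. The sequences $a_i$ and $c_j$ increase strictly, and $\alpha\in P_n$. If $c_{j-1}\le i<c_j$, then $j<i$ and $a_i=(j+1)(i-a_j)$; we write $b_i=j$. Finally,
$$\frac1{a_j^2}>(j+1)\sum_{c_{j-1}\le i<c_j}\frac1{a_i^2}\qquad\text{for all } j\ge1 .$$

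Define $\lambda_n,\dots,\lambda_1$ in turn by
$$\lambda_j=a_j^{-2}-(j+1)\sum_{2\le i\le n,\ b_i=j}\lambda_i .$$
Downward induction and the quoted inequality give $0<\lambda_j\le a_j^{-2}$. For $\mathbf w=\xi-\alpha$ we have
$$-\nabla f(\alpha)\cdot\mathbf w=\lambda_1w_1+\sum_{i=2}^n\lambda_i\,\big(w_i+(b_i+1)w_{b_i}\big).$$
The $n$ linear forms on the right are independent, and they are nonnegative when $\xi\in P_n$. Hence $\alpha$ is a local maximum. It is tame because $a_j\ge j$ implies $a_i\le (i+1)^2/4$.

### 2.2. Proof of (b)

We first show that $\beta$ withstands a small perturbation.

**Lemma One.** *For $\xi\in P_k$ near $\beta$, we have $f(\xi)\le f(\beta)-k^{-Ck}\|\xi-\beta\|_\infty$.*

**Proof of Lemma One.** By Cramer's rule and Hadamard's inequality, each edge at $\beta$ has an integer direction vector $\mathbf w$ with $\|\mathbf w\|_\infty\le(k+2)^k$. Strict convexity and local maximality force $\nabla f(\beta)\cdot\mathbf w<0$. The denominator of this rational number divides
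$$\prod_j\big((j+1)\beta_j\big)^2\le(2k^3)^{2k}.$$
Thus $\nabla f(\beta)\cdot\mathbf w\le-2k^{-Ck}\|\mathbf w\|_\infty$ on each edge, and hence on the cone that the edges generate. QED.

Put
$$q=k+1,\qquad \ell(i)=q(i-\beta_k),\qquad h=\lfloor n/2\rfloor,$$
$$J=\{k+1,\dots,h-1\},\qquad I=\{h,\dots,n\}.$$
We treat the components indexed by $I$ as variables and make those indexed by $J$ as small as possible. Let $\mathcal D$ be the set of $\mathbf x\in\mathbb R^I$ with $x_i\ge\ell(i)$ for all $i$ and $x_h<qh$. For integers $p>q$ and $j\in J$, define
$$Z_p(\mathbf x)=\max_{i\in I}\Big(i-\frac{x_i}p\Big),\qquad X_j(\mathbf x)=\max\{\ell(j),Z_{j+1}(\mathbf x)\},$$
$$F(\mathbf x)=\sum_{i\in I}\frac1{x_i}+\sum_{j\in J}\frac1{X_j(\mathbf x)} .$$
Taking $i=h$ shows that
$$Z_p\ge h/(q+1)\ge n/(4k). \tag{2}$$

Write $\wedge$ and $\vee$ for the componentwise minimum and maximum. Then $X_j(\mathbf x\wedge\mathbf x')$ is the larger of $X_j(\mathbf x)$ and $X_j(\mathbf x')$, while $X_j(\mathbf x\vee\mathbf x')$ is at most the smaller. Therefore
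$$F(\mathbf x\wedge\mathbf x')+F(\mathbf x\vee\mathbf x')\ge F(\mathbf x)+F(\mathbf x'). \tag{3}$$

**Definition.** Given real numbers $q=s_{h-1}\le s_h\le\dots\le s_n\le h$ with $s_n>q$, define $\mathbf x\in\mathcal D$ by $x_h=\ell(h)$ and $x_{i+1}=x_i+\lceil s_i\rceil$. Put
$$W_i=\int_{s_{i-1}}^{s_i}\frac{ds}{\lceil s\rceil\, Z_{\lceil s\rceil}(\mathbf x)^2},\qquad p^*=\lceil s_n\rceil .$$

- The point $\mathbf x$ is an *upper barrier* if $W_i<x_i^{-2}$ for all $i\in I$, and $Z_p\le\ell(p-1)$ for all $p\ge p^*$.
- It is a *lower barrier* if $W_i>x_i^{-2}$ whenever $x_i>\ell(i)$, and $Z_p\ge\ell(p-1)$ for $q<p\le p^*$.

The precise meaning of (b) is this. If $\mathbf x^-\le\mathbf x^+$ are a lower and an upper barrier, then some extension of $\beta$ satisfies $x_i^-\le x_i\le x_i^+$ for all $i\in I$.

*Behavior at a barrier.* Let $\mathbf x$ be a barrier, and let $\mathbf x+\mathbf w\in\mathcal D$ with $\mathbf w$ small. Assume $\mathbf w\ge0$ for an upper barrier and $\mathbf w\le0$ for a lower barrier. We claim that
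$$F(\mathbf x+\mathbf w)-F(\mathbf x)\le\sum_{i\in I}(W_i-x_i^{-2})\,w_i+O(\|\mathbf w\|^2)\le0. \tag{4}$$

If $s\in(s_{i-1},s_i]$ and $j+1=\lceil s\rceil$, then the index $i$ attains the maximum defining $Z_{j+1}(\mathbf x)$. If also $X_j(\mathbf x)=Z_{j+1}(\mathbf x)$, it follows that
$$\frac1{X_j(\mathbf x+\mathbf w)}-\frac1{X_j(\mathbf x)}\le\frac{w_i}{(j+1)Z_{j+1}(\mathbf x)^2}+O(\|\mathbf w\|^2).$$

For a lower barrier, this applies to all $s\in(q,s_n]$, and for $s>s_n$ the left side is nonpositive. For an upper barrier, the left side vanishes if $X_j(\mathbf x)=\ell(j)$; otherwise the inequality applies to all $s\in(j,j+1]$.

Integrating over $q<s\le h$ gives the first inequality in (4). The second follows from the definition of a barrier.

*A local maximum of $F$.* Let $\mathbf x^*$ maximize $F$ on the box $\mathbf x^-\le\mathbf x\le\mathbf x^+$. For $\mathbf x\in\mathcal D$ near $\mathbf x^*$, put $\mathbf x'=\mathbf x\wedge\mathbf x^+$. By (3) and (4),
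$$F(\mathbf x')\ge F(\mathbf x)+F(\mathbf x^+)-F(\mathbf x\vee\mathbf x^+)\ge F(\mathbf x).$$
Likewise $F(\mathbf x'\vee\mathbf x^-)\ge F(\mathbf x')$. The point $\mathbf x'\vee\mathbf x^-$ is in the box, so $\mathbf x^*$ is a local maximum of $F$ on $\mathcal D$.

Let $\xi^*$ have components $\beta_1,\dots,\beta_k$, then $X_j(\mathbf x^*)$ for $j\in J$, then $\mathbf x^*$. Its last $n-k$ components locally maximize $\sum_{i>k}1/x_i$ on the polyhedron
$$Q=\{x_i\ge\ell(i)\ \text{ for } i>k,\qquad (j+1)x_j+x_i\ge(j+1)i\ \text{ for } j\in J,\ i\in I\}.$$
They therefore form a vertex of $Q$.

In the variables $(j+1)x_j$ for $j\in J$ and $x_i$ for $i\in I$, the constraints of $Q$ have integer right sides. Their matrix consists of an identity matrix and the incidence matrix of a bipartite graph, so it is totally unimodular. These variables are thus integers at $\xi^*$. Also, every component of $\xi^*$ is at most $n^2$.

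*Feasibility.* By (2) and $\ell(h)\ge n$, we have $x_i^*\ge n/(4k)$ for $i>k$. This exceeds $ki$ if $i\le q\beta_k$, while $\ell(i)\ge ki$ if $i>q\beta_k$. So (1) holds, and with it the constraints of $P_n$ having $j<k<i$.

The constraints with $j\in I$ hold because $x_j^*\ge n$. For $j\le i$ both in $J$, the equality $x_h^*=\ell(h)$ gives
$$(j+1)(i-x_j^*)\le x_h^*-(j+1)(h-i)\le\ell(i)\le x_i^* .$$
The remaining constraints belong to $P_k$ or to $Q$. Hence $\xi^*\in P_n$.

*Local maximality on $P_n$.* Let $\xi\in P_n$ be near $\xi^*$, and put $t=|x_k-\beta_k|$. Then $(x_i+qt)_{i>k}$ lies in $Q$. By (1),
$$\sum_{i>k}\frac1{x_i}\le\sum_{i>k}\frac1{x_i+qt}+qt\sum_{i>k}\frac1{x_i^2}\le\sum_{i>k}\frac1{x_i^*}+\frac{25q^3}{n}\,t .$$
Since $n\ge e^{k^2}$, we have $25q^3/n\le k^{-Ck}$. Lemma One now gives $f(\xi)\le f(\xi^*)$, which proves (b).

### 2.3. Key Inequalities

Our barriers will have $x_{N+m}\approx Ny_m$, $s_{N+m}\approx Nd_m$ and $Z_p\approx N$, for an integer $N$ comparable to $n$. The balance $W_i=x_i^{-2}$ then says that $(y_m,d_m)$ is an orbit of the map
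$$T(y,d)=\big(y+d,\ d\,e^{1/(y+d)^2}\big).$$
The orbit must start from $y=q$, and the conditions at $p^*$ compare its final slope with $1/q$.

The approximating differential equation conserves $d+1/y$, so it gives a final slope of exactly $1/q$. We need the map itself to miss this value on both sides.

**Proposition.** *There is an absolute constant $C_1$ with the following property. For every sufficiently large integer $q$, there are real orbits $(y_m^\pm,d_m^\pm)_{m\in\mathbb Z}$ of $T$, with $d_m^\pm>0$ and $y_m^\pm\to q$ as $m\to-\infty$, such that*
$$y_0^+\le y_1^-\le2q,\qquad d_0^\pm\asymp1/q,\qquad y_m^-\le y_m^+\ \text{ for all } m,$$
*and such that the limits $d_\infty^\pm=\lim_{m\to\infty}d_m^\pm$ satisfy*
$$d_\infty^-\le\frac1q-e^{-C_1q^2},\qquad d_\infty^+\ge\frac1q+e^{-C_1q^2}. \tag{5}$$

We record some consequences of $\log(d_m/d_{m-1})=y_m^{-2}$, valid for either orbit. Always $d_{m-1}<d_m\le2d_{m-1}$. For $m\ge0$,
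$$d_m\asymp\frac1q,\qquad y_m\asymp q+\frac mq,\qquad 0\le\log\frac{d_\infty}{d_m}\ll\frac{q^2}{q^2+m}. \tag{6}$$
For $m\le0$,
$$d_{m-1}\le d_m\,e^{-1/(4q^2)},\qquad 0<y_m-q\ll q^2d_m. \tag{7}$$
Since $y_m^-\le y_m^+$, the ratio $d_m^+/d_m^-$ is nonincreasing, and so
$$d_m^+/d_m^-\ge d_\infty^+/d_\infty^-\qquad\text{for all } m. \tag{8}$$

### 2.4. Proof of (c)

Choose $C_0$ so large that $e^{-C_1q^2}\ge n^{-1/8}$. Every fixed power of $q$ is $n^{o(1)}$. Put
$$\sigma=n^{-1/2},\qquad\theta=n^{-1/3},\qquad\tau=n^{-1/4},$$
and fix an even integer $N\in[3n/4,\,7n/8]$.

Let $m^\pm$ be the least $m$ with $d_m^\pm\ge\sigma$. By (7), $0<-m^\pm\ll q^2\log n$. Define
$$s^\pm_{N+m}=N\sigma\,(d_m^\pm/\sigma)^{1\mp\tau}\qquad\text{for } m^\pm\le m\le n-N .$$
For smaller indices, put $s_i^-=q$ and $s_i^+=\max\{q,\ e^{-1/q^5}s_{i+1}^+\}$. The second rule reaches $q$ in $O(q^5\log n)$ steps. Also $s_n^\pm\ll N/q$. Both sequences are therefore admissible in the Definition. Let $\mathbf x^\pm$ be the corresponding points.

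*Estimates.* For $m\ge m^\pm$ we have
$$s^\pm_{N+m}=Nd_m^\pm\big(1+O(\tau\log n)\big),\qquad s^-_{N+m}\ge Nd_m^-,\qquad s^+_{N+m}\le Nd_m^+ . \tag{9}$$
At $m=m^\pm$, both $x^\pm_{N+m}$ and $Ny_m^\pm$ are within $n^{1/2+o(1)}$ of $qN$. From there on, rounding $s_i$ up changes it by a factor $1+O(n^{-1/2})$. Summing the increments gives $x_N^\pm\le3qN$ and
$$x^-_{N+m}\ge(1-\theta)Ny_m^-\quad(m\ge m^-),\qquad x^+_{N+m}\le(1+\theta)Ny_m^+\quad(m\ge m^+). \tag{10}$$

For either point and $p\ge N\sigma$, we have $Z_p\ge N-x_N/p\ge(1-\theta)N$. On the other hand, $1-s_i/p^*\le\log(p^*/s_i)$, so (6) gives
$$Z_{p^*}=n-\frac{x_n}{p^*}\le N+\sum_{i=N}^{n-1}\Big(1-\frac{s_i}{p^*}\Big)\le N+O(q^2\log n).$$
As $Z_p$ increases with $p$,
$$Z_p=(1+O(\theta))N\qquad\text{for } N\sigma\le p\le p^* . \tag{11}$$

*The conditions on $W_i$.* For $m>m^\pm$, (11) gives
$$W^\pm_{N+m}=\frac{1+O(\theta)}{N^2}\,\log\frac{s^\pm_{N+m}}{s^\pm_{N+m-1}}=\frac{(1+O(\theta))(1\mp\tau)}{(Ny_m^\pm)^2}.$$
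Since $\theta=o(\tau)$, the required strict inequalities follow from (10).

For $i\le N+m^-$ we have $x_i^-=\ell(i)$, so nothing is required of $W_i^-$. For $i\le N+m^+$, (2) gives
$$W_i^+\le q^{-5}(4k/n)^2<(3qn)^{-2}\le(x_i^+)^{-2}.$$

*The conditions on $Z_p$.* By (5), (6) and (9),
$$qs_n^-\le(1-n^{-1/8})N,\qquad qs_n^+\ge(1+n^{-1/8})N .$$
Note also that $\ell(p-1)=qp+O(q^3)$.

For $\mathbf x^-$, the inequality $Z_p\ge\ell(p-1)$ follows from (2) if $p<N\sigma$, and from (11) if $N\sigma\le p\le p^*$.

For $\mathbf x^+$, (11) gives $Z_{p^*}\le\ell(p^*-1)$. For $p\ge p^*$ we have $Z_p=n-x_n/p$, whence
$$Z_{p+1}-Z_p\le\frac{3qN+(n-N)p^*}{(p^*)^2}\le\frac{3q^3}N+\frac q3<q .$$
So $Z_p\le\ell(p-1)$ for all $p\ge p^*$. Thus $\mathbf x^-$ and $\mathbf x^+$ are barriers.

*Ordering and counting.* By (5) and (8), $d_m^+\ge(1+n^{-1/8})d_m^-$. Hence $m^+\le m^-$ and, by (9), $s_i^-\le s_i^+$ for all $i$. So $\mathbf x^-\le\mathbf x^+$, and (b) supplies an extension $\xi^{(N)}$.

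Let $N'=N+m$ be another admissible choice, with $m\ge2$. By (6) and (10),
$$x^{(N)}_{N'}\ge(1-\theta)\Big(1+\frac{cm}{q^2}\Big)Ny_1^->(1+\theta)\Big(1+\frac mN\Big)Ny_0^+\ge x^{(N')}_{N'} .$$
The extensions are therefore distinct, and there are at least $n/20$ of them.

### 2.5. Proof of the Theorem

Substituting $a_j\ll j^2$ into the recursion for $a_i$ gives $a_i\gg i^{3/2}$. Substituting this bound in turn gives $a_i\ll i^{5/3}$. Hence, for any extension $\xi$, (1) yields
$$k^{-2/3}\ll\sum_{k<i\le n}\frac1{a_i}\ll k^{-1/2},\qquad\sum_{k<i\le n}\frac1{x_i}\ll\frac{\log k}k .$$
Part (i) now follows from (a) and (c). These estimates also show that every extension of a spurious tame local maximum is spurious.

Let $M(n)\le L(n)$ count the spurious tame local maxima, and put $K=\sqrt{(\log n)/C_0}$. An extension determines $k$, since $x_{k+1}$ is its first component exceeding $\sqrt n$. It therefore determines $\beta$, and so
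$$M(n)\ge\frac n{20}\sum_{k_0\le k\le K}\big(1+M(k)\big).$$
In particular, $M(n)\ge n/20$ for large $n$.

Suppose that $M(k)\ge\gamma_rk\log k\cdots\log_rk$ for large $k$, where $r\ge0$. Sum over $K/2\le k\le K$. Since $K^2\asymp\log n$ and $\log K\asymp\log_2n$, we obtain the corresponding bound with $r+1$ in place of $r$. This proves (ii).

### 2.6. Proof of the Proposition

We construct two invariant curves of $T$ in the complex domain. One issues from the fixed point $(q,0)$, and the other has final slope $1/q$. We show that their limits as $q\to\infty$ differ, and then carry this difference back to the real axis.

Write $y=u+\mathrm iv$ and $D_0(y)=1/q-1/y$. Fix a large absolute constant $R$, let $q$ be large, and put
$$\Omega_-=\{|u-q|+2|v|<q-R\},\qquad\Omega_+=\{u>6q/5\}\cup\{4|v|>|u|+R\}.$$
The map $T$ is injective, with $T^{-1}(y,d)=(y-de^{-1/y^2},\,de^{-1/y^2})$.

**Lemma Two.** *There are holomorphic functions $U$ on $\Omega_-$ and $S$ on $\Omega_+$, real on the real axis and both of the form $D_0(y)(1+O(|y|^{-2}))$, with the following properties. The map $T^{-1}$ sends the graph of $U$ into itself, and $y\to q$ along its orbits there. The map $T$ sends the graph of $S$ into itself.*

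**Proof of Lemma Two.** Fix a small absolute $\eta>0$. Let $\mathcal K_\pm$ be the set of holomorphic $D$ on $\Omega_\pm$ with $D(\bar y)=\overline{D(y)}$ and $|D-D_0|\le\eta|D_0|$. This set is convex, and it is compact under locally uniform convergence.

Put $\Lambda=q-|u-q|-2|v|$ on $\Omega_-$, and $\Lambda=u+8|v|$ on $\Omega_+$. Then $0\le\Lambda\le9|y|$. We claim that the step $y\mapsto y\pm D(y)$ preserves $\Omega_\pm$ and increases $\Lambda$ by at least $c|D_0(y)|$. We check this for $D=D_0$, with margins that absorb an error of $\eta|D_0|$.

On $\Omega_-$, the step multiplies $v$ by $1-|y|^{-2}$ and replaces $u-q$ by
$$(u-q)\Big(1-\frac u{q|y|^2}\Big)-\frac{v^2}{q|y|^2}.$$
Here $|v|<q/2$, $u\ge|y|/2$ and $|y|\le3q$. So $\Lambda$ increases by at least
$$\frac{u|u-q|/q+|v|}{|y|^2}\gg\frac{|y-q|}{q|y|}=|D_0| .$$
Since $\Omega_-=\{\Lambda>R\}$, this domain is preserved.

On $\Omega_+$, the step multiplies $v$ by $1+|y|^{-2}$ and replaces $u$ by $u(1-|y|^{-2})+1/q$. Put $\mu(y)=1/q+1/|y|$. Then $\Lambda$ increases by
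$$\frac1q+\frac{8|v|-u}{|y|^2}\gg\mu,$$
and in particular $|D_0|\asymp\mu$. The following cases show that $\Omega_+$ is preserved.

- If $u>6q/5$, then $u$ increases by at least $1/(6q)\gg\mu$.
- If $u\le-1$, then $4|v|-|u|$ increases by at least $\mu$.
- If $|u|\le6q/5$ and $|v|\le2q$, then $4|v|-|u|$ increases by at least $(4|v|+|u|)/|y|^2-1/q\ge|v|/|y|^2\gg\mu$.
- If $|u|\le6q/5$ and $|v|>2q$, then $y$ is too far from the boundary to leave in one step.

This proves the claim.

For $y'=y\pm d$ with $|d|\le 1$, put
$$\mathcal E(y,d)=d\big(e^{\pm1/y'^2}-1\big)+\frac1{y'}-\frac1y=O\Big(\frac{|d|}{|y|^3}\Big(|d|+\frac1{|y|}\Big)\Big).$$
Given $D\in\mathcal K_\pm$, let $y_0=y$ and $y_{m+1}=y_m\pm D(y_m)$, and define
$$\widehat D(y)=D_0(y)-\sum_{m\ge0}\mathcal E(y_m,D(y_m)).$$

Let $\Gamma_m$ be the total length of the first $m$ steps. We have $|y_m|\ge|y|-\Gamma_m$ and $9|y_m|\ge\Lambda(y_m)\gg\Gamma_m$. So $|y_m|\gg|y|+\Gamma_m$, and
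$$\sum_m|\mathcal E(y_m,D(y_m))|\ll\mu(y)\,|y|^{-2}\min\{1,\Gamma_\infty/|y|\}\ll|D_0(y)|\,|y|^{-2}.$$
On $\Omega_-$, the last step uses $\mu\ll1/|y|$, $\Gamma_\infty\ll|y-q|$ and $\min\{1,|y-q|/|y|\}\le2|y-q|/q$.

By the claim, $y_m\to q$ on $\Omega_-$ and $y_m\to\infty$ on $\Omega_+$, uniformly in $D$. The same estimate, started at $y_m$, shows that the series converges uniformly. Thus, for large $R$, the map $D\mapsto\widehat D$ is a continuous self-map of $\mathcal K_\pm$.

By the Schauder–Tychonoff theorem it has a fixed point $D_\pm$. The fixed point equation gives $D_\pm(y_1)=D_\pm(y_0)e^{\pm1/y_1^2}$. Take $S=D_+$ and $U=D_-e^{1/y^2}$. QED.

We shall need to know how the distance from the graph of $S$ evolves. Suppose that $\Omega_+$ contains the disc of radius $|y|/100$ about $y$, that $|d|\le1$, and that $(y',d')=T(y,d)$. Put $\widetilde S=Se^{-1/y^2}$. Invariance gives
$$\big(d'-S(y')\big)e^{-1/y'^2}=d-S(y)-\big[\widetilde S(y+d)-\widetilde S(y+S(y))\big].$$
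By Cauchy's estimate, $\widetilde S'=y^{-2}+O(|y|^{-3})$ within distance $1$ of $y$. Therefore
$$d'-S(y')=\big(d-S(y)\big)\big(1+O(|y|^{-3})\big). \tag{12}$$

**Lemma Three.** *Suppose that, along a sequence $q\to\infty$, we have $U\to U_\infty$ on $A=\{u>2|v|+R\}$ and $S\to S_\infty$ on $B=\{4v>|u|+R\}$, locally uniformly. Then $U_\infty\not\equiv S_\infty$ on $A\cap B$.*

**Proof of Lemma Three.** Both limits are $-1/y+O(|y|^{-3})$. The invariance of the graphs and formula (12) persist, with $1/q$ replaced by $0$. Suppose that $U_\infty=S_\infty$ on $A\cap B$.

*Symmetry.* The map $T$ commutes with $(y,d)\mapsto(-\bar y,-\bar d)$. So the graph of $S^*(y)=-\overline{S_\infty(-\bar y)}$ over $B$ is also invariant.

Follow an orbit on this graph from $y_0=\mathrm iv$, with $v$ large. Since $y_{m+1}^2=y_m^2-2+O(|y_m|^{-2})$, the orbit stays in a thin sector about the imaginary axis, and $\sum|y_m|^{-3}<\infty$. By (12), $S^*-S_\infty$ is multiplied along the orbit by a convergent nonzero product. It also tends to zero, so it vanishes at $y_0$. The identity theorem gives $S^*=S_\infty$.

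Let $B'\subset B$ be the mirror image of $A\cap B$ in the imaginary axis. Points of the graph of $S_\infty$ over $A\cap B$ have backward orbits that stay in $\operatorname{Re}y>0$. By symmetry, points over $B'$ have backward orbits that stay in $\operatorname{Re}y<0$.

*A global parametrization.* In the variable $z=y^2/2$, the map $T^{-1}$ acts on the graph of $U_\infty$ by $G(z)=z+1+O(1/|z|)$. For large $R'$, the sector $\Sigma=\{|\arg(z-R')|<\pi/4\}$ is invariant under $G$, and $G'=1+O(|z|^{-2})$ there.

The derivatives of the iterates $G^m$ therefore converge uniformly on $\Sigma$. For fixed $z_0\in\Sigma$, the function
$$\phi(z)=\lim_{m\to\infty}\big(G^m(z)-G^m(z_0)\big)$$
satisfies $\phi\circ G=\phi+1$ and $\phi'=1+O(1/R')$. It is thus injective, and its image contains a sector $\Sigma'$ opening to the right about a horizontal axis.

For $t\in\Sigma'$, put $\Psi(t)=(y,U_\infty(y))$, where $y=\sqrt{2\phi^{-1}(t)}$. Then $\Psi(t)=T\Psi(t+1)$. Extend $\Psi$ by $\Psi(t)=T^m\Psi(t+m)$ wherever the right side is defined, and let $E$ be the closed set where it is not.

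Induction on $m$ shows that $E\cap(\Sigma'-m)$ is countable. Indeed, if so, its complement in $\Sigma'-m$ is connected. On that complement, the sum of the two coordinates of $\Psi$ is holomorphic and not identically zero. It has countably many zeros, and only these obstruct the next application of $T$.

Thus $\Psi$ is holomorphic off a closed countable set $E$. Write $Y$ for its first coordinate. The backward orbit of every point $\Psi(t)$ eventually lies in $\operatorname{Re}y>0$. Moreover, $\Psi$ locally parametrizes the graph of $U_\infty$ near each of its points, because every $G$-orbit eventually enters $\phi^{-1}(\Sigma')$.

*The contradiction.* Let $V$ be the set of $t\notin E$ having a neighborhood that $\Psi$ maps into the graph of $S_\infty$. This set is open and nonempty, and $Y(V)$ misses $B'$. If $t\notin E$ is a boundary point of $V$, then $Y(t)\in\partial B$, since otherwise the identity theorem would put $t$ in $V$.

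Let $\mathcal G$ be the Green function of $B$ with a pole in $B'$. Consider the function equal to $\mathcal G(Y(t))$ on $V$ and to $0$ elsewhere in $\mathbb C\setminus E$. It is bounded, continuous, nonnegative, and harmonic where positive. Hence it is subharmonic. It is positive on $V$, and it vanishes at the points where $Y(t)$ is real.

But a bounded subharmonic function on the complement of a closed countable subset of $\mathbb C$ is constant [7, §3.6]. QED.

Put $\delta=U-S$ and $g(y)=y+U(y)$. If $y\in\Omega_-$ is at distance at least $2$ from the boundary, Rouché's theorem shows that $y$ is in the image of the backward step. So $T(y,U(y))=(g(y),U(g(y)))$. Where (12) also applies,
$$\delta(g(y))=\delta(y)\big(1+O(|y|^{-3})\big). \tag{13}$$

**Lemma Four.** *For all large $q$, the maximum of $|\delta|$ on $[1.3q,1.7q]$ is at least $e^{-Cq^2}$.*

**Proof of Lemma Four.** Otherwise $q^{-2}\log\max|\delta|\to-\infty$ along a sequence $q\to\infty$. By Montel's theorem, we may assume that the hypothesis of Lemma Three holds. Then $\delta_\infty=U_\infty-S_\infty\not\equiv0$. Note that $|\delta|\le1$ wherever it is defined.

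Put $\vartheta=0.35$, and define
$$\Pi=\{R_1\le|y|\le\eta_1q,\quad|\arg y-\vartheta|\le0.05\},$$
$$\omega(y)=\operatorname{Im}\Big(y^2-He^{\mathrm i\vartheta}y+He^{-\mathrm i\vartheta}\frac{y^3}{3q}\Big).$$
We choose $H$ large, and then $R_1$ large and $\eta_1$ small, all independent of $q$. Since $\arctan\frac14<0.25$ and $\arctan\frac12>0.46$, formula (13) applies within distance $1$ of $\Pi$.

In that region $U=-y^{-1}(1+O(\rho))$, where $\rho=|y|/q+|y|^{-2}$. Consequently $g$ slightly increases $\arg y$, and
$$\omega(g(y))-\omega(y)=\Big(\frac1{|y|}+\frac{|y|}q\Big)\Big(H\sin(\vartheta-\arg y)+O(1+H\rho)\Big).$$
By our choices, this is at least $1/|y|$ near the lower straight side of $\Pi$, and at most $-1/|y|$ near the upper one.

For $\lambda\ge1$, consider $|\delta|e^{\lambda\omega}$, which is the modulus of a holomorphic function. By (13), a nonzero value on the lower side is strictly increased by applying $g$. A nonzero value on the upper side is strictly increased by applying $g^{-1}$. Hence the maximum over $\Pi$ is attained either in the *inner end* $|y|\le R_1+1$ or in the *outer end* $|y|\ge\eta_1q-1$.

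Fix a point $y_*$ with $\arg y_*=\vartheta$ and $\delta_\infty(y_*)\ne0$. Take it so far out that, for large $q$, $\omega(y_*)$ exceeds every value of $\omega$ on the inner end by at least $1$. Then fix $\lambda\ge 1$ with $|\delta_\infty(y_*)|e^\lambda>2$.

For large $q$, the maximum cannot be in the inner end. Since $\omega=O(q^2)$ on $\Pi$, some point of the outer end has $|\delta|\ge e^{-C'q^2}$, with $C'$ independent of $q$.

Finally, rescale by $q$. The function $\delta(q\,\cdot)$ is eventually defined on each compact subset of the connected open set
$$\{|u-1|+2|v|<1\}\cap\big(\{u>6/5\}\cup\{4v>u\}\big).$$
This set contains $[1.3,1.7]$, and a fixed compact subset of it contains the rescaled outer ends. The two-constants theorem, applied in a fixed relatively compact subdomain, gives
$$e^{-C'q^2}\le\Big(\max_{[1.3q,\,1.7q]}|\delta|\Big)^{c'}$$
with $c'>0$ independent of $q$. This contradicts our assumption. QED.

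It remains to obtain both signs. By Lemma Two and Cauchy's estimate, $U'=O(q^{-2})$ on $[q,1.75q]$ and $S'=O(q^{-2})$ on $[1.25q,\infty)$. In particular, $g$ and $y\mapsto y+S(y)$ are increasing on these respective intervals.

**Lemma Five.** *There are $y^\pm\in[1.29q,1.71q]$ with $y^-\le y^+\le g(y^-)$ and $\pm\delta(y^\pm)\ge e^{-Cq^2}$.*

**Proof of Lemma Five.** For $D=U$ or $D=S$, put
$$\Phi_D(y,d)=\int_y^{y+d}\log\frac{D(t)}d\,dt+d+\frac1{y+d}.$$
With $y'=y+D(y)$, the derivative of $\Phi_D(y,D(y))$ is
$$(1+D'(y))\Big(\log\frac{D(y')}{D(y)}-\frac1{y'^2}\Big)=0 .$$
Letting $y\downarrow q$ for $U$ and $y\to\infty$ for $S$ shows that both constant values are $1/q$.

On $[1.25q,1.75q]$ we have $U,S\asymp1/q$. There the function $\chi=\log(U/S)$ has the sign of $\delta$, and
$$|\chi|\asymp q|\delta|\ll q^{-2},\qquad|\chi'|\le1 .$$
Moreover, $\partial_d\Phi_S(y,d)$ vanishes at $d=S(y)$, and $\partial_d^2\Phi_S=O(q)$ for $d\asymp1/q$. Therefore
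$$\int_y^{g(y)}\chi=\Phi_S(y,S(y))-\Phi_S(y,U(y))=O\big(\chi(y)^2/q\big). \tag{14}$$

Let $y_*$ maximize $|\delta|$ on $[1.3q,1.7q]$, and let $y_{**}$ minimize $|\chi|$ on $[g^{-1}(y_*),y_*]$. The interval $\Delta=[y_{**},g(y_{**})]$ contains $y_*$ and has length $\asymp1/q$.

Each point of $\Delta$ lies in $[g^{-1}(y_*),y_*]$ or in its image under $g$. So $|\chi|\gg|\chi(y_{**})|$ on $\Delta$, by (13). Now (14) gives
$$\Big|\int_\Delta\chi\Big|\le\frac12\int_\Delta|\chi| .$$
Also $\int_\Delta|\chi|\ge\chi(y_*)^2/4$, because $|\chi'|\le1$. Hence there are $y^\pm\in\Delta$ with $\pm\chi(y^\pm)\ge\chi(y_*)^2/16$, and Lemma Four gives the required bounds.

If $y^+<y^-$, replace $y^+$ by $g(y^+)$ and use (13). QED.

We now finish the proof of the Proposition. Let $(y_m^\pm,d_m^\pm)$ be the orbits with $y_0^\pm=y^\pm$ and $d_0^\pm=U(y^\pm)$. For $m\le0$ they lie on the graph of $U$. So $y_m^\pm\to q$ as $m\to-\infty$, and $y_m^-\le y_m^+$ for $m\le 0$.

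For $m\ge0$, the slopes increase from $d_0^\pm\asymp1/q$. Thus $y_m^\pm\ge q+cm/q$, which gives
$$\sum_{m\ge0}(y_m^\pm)^{-2}\ll1,\qquad d_m^\pm\ll\frac1q,\qquad\sum_{m\ge0}(y_m^\pm)^{-3}\ll\frac1q .$$
By (12), $d_m^\pm-S(y_m^\pm)$ keeps the sign of $\delta(y^\pm)$ and at least half its size. Since $S(y)\to1/q$ as $y\to\infty$, this proves (5).

Finally, if $m\ge0$ and $y_m^-\le y_m^+$, then
$$y_{m+1}^-<y_m^-+S(y_m^-)\le y_m^++S(y_m^+)<y_{m+1}^+ .$$
The orbits are therefore ordered for all $m$. This completes the proof of the Proposition, and with it the proof of the Theorem.

## 3. Closing Words

Earlier work sought to identify the first components of a global maximum. For integer sequences, Levine and O'Sullivan [5] obtained the first three, and Chen [1] obtained the first sixteen. Finch [2] treated real points and reported computations by Briggs that support the conjecture up to $n=121$. Our part (a) is a short consequence of Finch's Lemma Two.

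The point $(5/4,3/2)$ is a spurious local maximum for $n=2$, but we know of no earlier construction in large dimension. The local maxima built here need not be integer points.

Several ideas in the proof come from dynamics. The use of (3) with ordered barriers, and the pinning of a transition by a lattice, are familiar from Aubry–Mather theory; see [6]. Fontich and Simó [3] proved exponentially small upper bounds for the splitting of separatrices of analytic maps near the identity. Detecting the splitting near a complex singularity is Lazutkin's method, completed for the standard map by Gelfreich [4]. Lemma Three is inspired by Ushiki's theorem [8] that entire diffeomorphisms of the plane have no saddle connections. That theorem does not apply to $T$, which has an essential singularity.

Lemma Four uses compactness, so we obtain no numerical values for $k_0$ and $C_0$. We also prove no matching upper bounds. Is $L(n)=n^{1+o(1)}$? And is there a constant $C$ such that every local maximum sharing its first $C\sqrt{\log n}$ components with $\alpha$ equals $\alpha$?
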